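\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Correlated Opinion Manipulation in Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimi and Franceschetti showed that when agents can misreport their opinions on each layer of a multiplex network, the reporting game has one Nash equilibrium, whose consensus averages opinions under a tilted centrality. Their theorem needs quadratic payoffs and unconstrained reports, and it does not cover play that is correlated through private signals or learning. We allow differentiable convex losses with a unique minimizer, strictly convex superlinear misreporting costs, and closed convex report sets that contain the truth. The Nash equilibrium stays unique and keeps its tilted form. Our main result determines when this prediction survives correlation: it is the only compactly supported correlated equilibrium, for all such costs and report sets, \emph{if and only if} there are at most two agents or the agents' marginal losses are increasing affine functions of one another. In every other case, with unconstrained reports and vanishing quadratic costs, correlated equilibria approximate every finitely supported law of the consensus that meets a single moment condition. When the losses have curvature in $[\mu,\Lambda]\subset(0,\infty)$ and costs are strongly convex, uniqueness holds whenever the total manipulability $K$ satisfies $K(\Lambda-\mu)^2<8(\Lambda+\mu)$, and $8$ is the best absolute constant. For coarse correlated equilibria we prove a counterpart with optimal constant $4$, and an exact uniqueness criterion in the original quadratic game. Finally, for quadratic payoffs on a discrete rating scale, we bound the distance of the consensus in every correlated equilibrium from a rounded version of the original formula.
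\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging over a network is a standard account of how many opinions become one \cite{degroot}. When a platform averages over several networks at once \cite{shiu}, and the people being averaged care about the result, each of them has a reason to exaggerate, by a different amount in each venue. Ebrahimi and Franceschetti \cite{ef} modeled this situation as a game. Their main theorem \cite[Theorem~4.1]{ef} says that the game has exactly one Nash equilibrium, with consensus
\begin{equation}\label{eq:ef}
y^*=\sum_i\frac{\pi_i+K_i}{1+K}\,\theta_i .
\end{equation}
Here $\theta_i$, $\pi_i$ and $K_i$ are the opinion, centrality and manipulability of agent $i$, and $K=\sum_iK_i$. Their conclusions about distortion and platform design rest on this prediction.

The prediction has two limits. First, it is derived for quadratic payoffs and unconstrained reports; bounded and discrete report spaces are left open in \cite{ef}. Second, Nash equilibrium has agents act independently. People who comment on a zoning proposal, however, read overlapping feeds and receive messages from the same campaigns. Such signals can correlate their reports without changing anyone's opinion, and so can the experience of earlier rounds. The matching solution concepts are correlated equilibrium \cite{aumann} and coarse correlated equilibrium \cite{mv}. We ask for which payoffs the tilted consensus remains the only possible outcome under these concepts, and what can happen when it does not.

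\subsubsection*{Paper overview and contributions}
We work with convex losses, costs and report sets (Assumptions~\ref{as:loss} and~\ref{as:cost}), and with compactly supported distributions of play. As a first step, a standard aggregative argument extends \eqref{eq:ef} and its covariance form to this class (Theorem~\ref{thm:nash}).

Our main result is a dichotomy (Theorem~\ref{thm:main}). Call the losses \emph{aligned} if their derivatives are increasing affine functions of one another. If the losses are aligned, or there are at most two agents, then the Nash equilibrium is the only correlated equilibrium. Otherwise uniqueness fails on \emph{every} network, provided reports are unconstrained and quadratic costs are small enough, and we identify exactly which finitely supported laws of the consensus can be approached as costs vanish. If the marginal losses are also unbounded in both directions, the consensus can then be made equal to any prescribed number with probability close to one. With three or more agents, the only symmetric loss of the form $F(y-\theta_i)$ that avoids non-uniqueness for all opinions and costs is the quadratic (Corollary~\ref{cor:shape}).

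We then ask how costly lying must be to restore uniqueness. Under curvature bounds (Assumption~\ref{as:curv}), we give thresholds on manipulability for correlated and coarse correlated equilibria, together with a bound for repeated play (Theorem~\ref{thm:threshold}). The constants in both thresholds are optimal (Theorem~\ref{thm:sharp}). For the game of \cite{ef} itself, we give a necessary and sufficient condition for \eqref{eq:ef} to come from the only coarse correlated equilibrium (Theorem~\ref{thm:quad}). Lastly, we treat discrete ratings under quadratic payoffs (Theorem~\ref{thm:ratings}). Proofs are collected in Appendix~\ref{app:proofs}.

\subsubsection*{A key takeaway}
A unique Nash equilibrium can hide a great deal of room for manipulation. With quadratic losses, manipulability moves the consensus, but no system of private signals can move it further. With three or more agents, other convex losses and cheap, unconstrained lying, a third party who only sends such signals may be able to steer it. Merging layers then has a second benefit besides limiting distortion: enough merging makes the outcome unique again (Corollary~\ref{cor:merge}).

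Sections~\ref{sec:related} and~\ref{sec:model} give the background and the model. Section~\ref{sec:nash} treats Nash equilibrium, Section~\ref{sec:main} the dichotomy, Section~\ref{sec:threshold} the thresholds, and Section~\ref{sec:ratings} discrete ratings. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

We draw on three bodies of work: (i) strategic averaging, (ii) uniqueness of correlated equilibrium, and (iii) coarse correlation and learning.

\emph{Strategic averaging.} The model, the leverage decomposition and the manipulability index are due to \cite{ef}, which builds on the merged dynamics of \cite{shiu}. Averaging of bounded, costless reports is studied by Renault and Trannoy \cite{rt} and by Li et al.\ \cite{li}. The latter find a convex potential for quadratic losses, deduce that correlated equilibria are mixtures of pure ones, and obtain pure equilibria on finite action sets. We use their potential, with costs added, for the existence claim in Theorem~\ref{thm:ratings}. The proof of Theorem~\ref{thm:nash} follows the replacement-function method for aggregative games \cite{sy,ch}.

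\emph{Uniqueness of correlated equilibrium.} Uniqueness is known for linear Cournot oligopoly \cite{liu}, for games with a smooth strictly concave potential \cite{neyman}, and for games with a strictly monotone payoff gradient \cite{ui}. Aligned losses give a weighted potential, so that case of Theorem~\ref{thm:main}(a) is Neyman's theorem adapted to nonsmooth costs. Likewise, Theorem~\ref{thm:threshold}(a) is proved by Ui's method. These earlier conditions are sufficient only. Our contribution is the converse for this class of games, the description of the outcomes when uniqueness fails, and the optimality of the constants. Awaya and Krishna \cite{ak} show that almost every joint distribution is a strict correlated equilibrium of some common-interest game. There the game is chosen to fit the distribution, whereas we fix the network, the losses and the relative costs, and vary one scalar. Our construction resembles additive secret sharing, and it uses the joint mixability theorem of Wang and Wang \cite{ww}.

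\emph{Coarse correlation and learning.} No-regret play converges on average in socially concave games \cite{emn}, and coarse correlated equilibria are essentially unique in certain Cournot markets \cite{hf}. The case $\max_iK_i<1$ of Theorem~\ref{thm:quad} is of this kind. Quadratic potential games can nevertheless have other coarse correlated equilibria \cite{mrs,dmrs}, and lotteries centered at the Nash equilibrium, which we also use, appear in \cite{rs}. Sandomirskiy and Wincelberg \cite{sw} give a general characterization of games whose only coarse correlated equilibrium is a pure profile. Our arguments, which add up the gains from deviating to that profile, are in the same spirit, and yield explicit boundaries in terms of manipulability.

\section{Model}\label{sec:model}

\subsection{Multiplex averaging}

There are $N$ agents and $L$ layers with row-stochastic matrices $W^{(l)}$. Given attention weights $\alpha_l>0$ that sum to one, the matrix $\sum_l\alpha_lW^{(l)}$ is assumed primitive, with stationary distribution $\pi$. Agent $i$ submits $x_i=(x_i^{(1)},\dots,x_i^{(L)})$. By \cite[Lemma~3.1]{ef}, the merged dynamics started from these reports reach the consensus
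\[
y(x)=\sum_i\omega_i^\top x_i,\qquad \omega_{i,l}=\alpha_l\big(\pi^\top W^{(l)}\big)_i\ge0 .
\]
The \emph{leverages} $\omega_{i,l}$ satisfy $\sum_l\omega_{i,l}=\pi_i>0$ and $\sum_i\omega_{i,l}=\alpha_l$. Truthful reports give $\bar\theta=\pi^\top\theta$.

\subsection{Strategic reporting}

Agent $i$ chooses $x_i\in X_i$ to minimize
\[
U_i(x)=F_i\big(y(x)\big)+h_i(x_i).
\]
The next two assumptions hold throughout, except that Section~\ref{sec:ratings} uses finite report sets.

\begin{assumption}[Convex losses]\label{as:loss}
The loss $F_i:\R\to\R$ is convex and differentiable, and $\theta_i$ is its only minimizer.
\end{assumption}

The \emph{marginal loss} $\phi_i=F_i'$ is therefore continuous and nondecreasing, and $\phi_i(y)$ has the sign of $y-\theta_i$.

\begin{assumption}[Convex costs and report sets]\label{as:cost}
The set $X_i\subseteq\R^L$ is closed and convex and contains $\theta_i\one$. The cost $h_i:\R^L\to[0,\infty)$ is strictly convex, $h_i(\theta_i\one)=0$, and $h_i(u)/|u|\to\infty$ as $|u|\to\infty$.
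\end{assumption}

This covers bounded scales, reports that must agree across layers, and penalties for inconsistency between layers. Reports are \emph{unconstrained} if $X_i=\R^L$. Given numbers $c_{i,l}>0$, put
\[
\|u\|_i^2=\sum_lc_{i,l}u_l^2,\qquad K_i=\sum_l\frac{\omega_{i,l}^2}{c_{i,l}}>0,\qquad K=\sum_iK_i .
\]
Costs are \emph{quadratic} if $h_i(u)=\frac12\|u-\theta_i\one\|_i^2$. The \emph{quadratic game}, which is the game of \cite{ef}, has quadratic costs, unconstrained reports and $F_i(y)=\frac12(y-\theta_i)^2$. The following assumption is used only where it is cited.

\begin{assumption}[Curvature bounds]\label{as:curv}
There are $0<\mu\le\Lambda<\infty$ such that every difference quotient of every $\phi_i$ lies in $[\mu,\Lambda]$. There are $c_{i,l}>0$ such that every function $h_i(u)-\frac12\|u-\theta_i\one\|_i^2$ is convex.
\end{assumption}

\subsection{Correlated play}

All distributions of report profiles in this paper have compact support, which is automatic when the $X_i$ are bounded. Such a distribution is a \emph{correlated equilibrium} if
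\begin{equation}\label{eq:ce}
\E\,U_i(x)\le\E\,U_i\big(\zeta(x_i),x_{-i}\big)
\end{equation}
for every $i$ and every locally bounded Borel map $\zeta:X_i\to X_i$. One may think of $x_i$ as a private recommendation that agent $i$ is willing to follow. The distribution is a \emph{coarse correlated equilibrium} if \eqref{eq:ce} holds for constant maps $\zeta$. Nash equilibria are in pure strategies, and we identify a profile with the point mass on it.

\section{Equilibrium and the tilted centrality}\label{sec:nash}

For a conjectured consensus $y$, define agent $i$'s reports and their \emph{push} on the consensus by
\[
\xi_i(y)=\operatorname*{arg\,min}_{u\in X_i}\big\{h_i(u)+\phi_i(y)\,\omega_i^\top u\big\},\qquad r_i(y)=\omega_i^\top\big(\xi_i(y)-\theta_i\one\big).
\]

\begin{theorem}[Nash equilibrium]\label{thm:nash}
The equation $y=\bar\theta+\sum_ir_i(y)$ has one solution $y^*$, and $x_i^*=\xi_i(y^*)$ is the only Nash equilibrium. Let $\hat K_i=r_i(y^*)/(\theta_i-y^*)$, with $\hat K_i=0$ if $\theta_i=y^*$, and let $\hat K=\sum_i\hat K_i$ and $\hat g_i=\hat K_i/\pi_i$. Then $\hat K_i\ge0$ and
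\begin{equation}\label{eq:tilt}
y^*=\sum_i\frac{\pi_i+\hat K_i}{1+\hat K}\,\theta_i,\qquad y^*-\bar\theta=\frac{\Cov_\pi(\hat g,\theta)}{1+\hat K},
\end{equation}
where $\Cov_\pi$ is covariance under the weights $\pi$. Under Assumption~\ref{as:curv}, $\hat K_i\le\Lambda K_i$.
\end{theorem}

\emph{Intuitive interpretation.} The index $\hat K_i$ is the push that agent $i$ exerts per unit of disagreement with the outcome. In the quadratic game $r_i(y)=K_i(\theta_i-y)$, which recovers \eqref{eq:ef}. With quadratic costs and an interval of allowed reports on each layer, $x_i^{(l)*}$ is the point of that interval nearest to $\theta_i-\omega_{i,l}\phi_i(y^*)/c_{i,l}$. An agent who reaches the end of the scale thus loses part of their tilt. In all cases, $y^*$ lies between the smallest and the largest opinion.

\section{Does the prediction survive correlation?}\label{sec:main}

The losses are \emph{aligned} if there are $a_i>0$ and $b_i\in\R$ with
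\[
\phi_i(y)=a_i\phi_1(y)+b_i\qquad\text{for all $i$ and all }y\in\R .
\]
Quadratic losses are aligned, even when agents attach different stakes to the outcome.

To describe what happens otherwise, fix any $c_{i,l}>0$. For $\tau>0$, let $\G_\tau$ be the game with unconstrained reports and quadratic costs with coefficients $\tau c_{i,l}$. Put $\Phi=\sum_iK_i\phi_i$, where $K_i$ is computed from the $c_{i,l}$. A finitely supported law $\nu$ on $\R$ is \emph{attainable} if there is a finite set $S$ with the following property. For every $\varepsilon>0$ and all sufficiently small $\tau$, the game $\G_\tau$ has a correlated equilibrium whose consensus takes values in $S$ and has a law within $\varepsilon$ of $\nu$ in total variation.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix the layers, the attention weights and the losses.
\begin{enumerate}
\item[(a)] If $N\le2$ or the losses are aligned, then $x^*$ is the only correlated equilibrium, for all costs and report sets satisfying Assumption~\ref{as:cost}.
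\item[(b)] If $N\ge3$ and the losses are not aligned, then for every choice of the $c_{i,l}$ and all sufficiently small $\tau$, the game $\G_\tau$ has a correlated equilibrium with nonconstant consensus. Moreover, a finitely supported law $\nu$ is attainable if and only if
\begin{equation}\label{eq:moment}
\int\Phi\,d\nu=0 .
\end{equation}
\item[(c)] In case (b), suppose that $\Phi$ is unbounded above and below. For every $z\in\R$, every $\varepsilon>0$ and all sufficiently small $\tau$, the game $\G_\tau$ has a correlated equilibrium in which $y=z$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} An agent pushes down when they expect a high marginal loss, so their push covaries negatively with that loss. The fluctuations of the pushes add up to the fluctuation of the consensus. With aligned losses, a random consensus would therefore covary negatively with a nondecreasing function of itself, which is impossible. Without alignment, the fluctuation can be split into shares, each of which covaries negatively with its owner's marginal loss. Three agents can then hide their shares under noise that cancels in the sum. Each recommendation reveals just enough about the consensus to make it optimal.

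The target $z$ in part (c) may lie outside the range of all opinions. It is sustained by a rare outcome far away on the other side. The equilibria we construct use bounded reports, so each of them persists on a sufficiently wide bounded scale.

\begin{corollary}[Losses of a common shape]\label{cor:shape}
Fix a network with $N\ge3$, and let $F_i(y)=F(y-\theta_i)$. With unconstrained reports, the correlated equilibrium is unique for all opinions and all quadratic costs if and only if
\[
F'(z)=az\quad(a>0)\qquad\text{or}\qquad F'(z)=a(e^{bz}-1)\quad(ab>0).
\]
If $F(z)=|z|^p$ with $p>1$ and $p\ne2$, then Theorem~\ref{thm:main}(c) applies whenever the opinions are not all equal.
\end{corollary}

\emph{Intuitive interpretation.} The quadratic is the only even function on this list. Changing the exponent from $2$ to $2.01$ leaves the Nash equilibrium unique, yet for small enough costs it lets private signals place the consensus anywhere with high probability.

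\section{How costly must lying be?}\label{sec:threshold}

\subsection{Thresholds on manipulability}

Under Assumption~\ref{as:curv}, we measure the spread in curvature by
\[
\chi=\frac{(\Lambda-\mu)^2}{\Lambda+\mu}.
\]
For profiles $x(1),\dots,x(T)$ played in successive rounds, the \emph{regret} of agent $i$ is
\[
\Reg_i(T)=\sup_{u\in X_i}\sum_{n=1}^T\big[U_i(x(n))-U_i(u,x_{-i}(n))\big].
\]

\begin{theorem}[Thresholds]\label{thm:threshold}
Let Assumption~\ref{as:curv} hold.
\begin{enumerate}
\item[(a)] If $\chi K<8$, then $x^*$ is the only correlated equilibrium.
\item[(b)] Suppose that $\Lambda K_i<1$ for all $i$, and let $J=\sum_iK_i/(1-\Lambda K_i)$. If $\chi J<4$, then $x^*$ is the only coarse correlated equilibrium, and every sequence of profiles satisfies
\[
\sum_{n=1}^T\big(y(x(n))-y^*\big)^2\le\frac{8J}{4-\chi J}\sum_i\Reg_i(T).
\]
\end{enumerate}
\end{theorem}

Neither constant can be raised. Call a game \emph{unanimous} if it has one layer, $\pi_i=1/N$ and $\theta_i=0$ for all $i$, unconstrained reports, and equal quadratic costs. In such a game $K_i=K/N$ and $x^*=0$.

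\begin{theorem}[Optimality of the constants]\label{thm:sharp}
Let $0<\mu<\Lambda$ and $K>0$ be given.
\begin{enumerate}
\item[(a)] If $\chi K>2\big(1+\sqrt{2\Lambda/(\Lambda+\mu)}\big)^2$, then some unanimous game satisfying Assumption~\ref{as:curv} with these $\mu,\Lambda,K$ has a correlated equilibrium with nonconstant consensus.
\item[(b)] If $\chi K>4$, then for arbitrarily large $N$, some unanimous game satisfying Assumption~\ref{as:curv} with these $\mu,\Lambda,K$ has a coarse correlated equilibrium with nonconstant consensus.
\end{enumerate}
\end{theorem}

The bound in (a) tends to $8$ as $\Lambda/\mu\to1$, so $8$ is the best absolute constant in Theorem~\ref{thm:threshold}(a). It is always below $6+4\sqrt2$, so for each fixed ratio $\Lambda/\mu$ the threshold is determined within a factor of $1.46$. In (b), $J\to K$ as $N\to\infty$, so $4$ is the best constant for every pair $\mu<\Lambda$.

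\emph{Intuitive interpretation.} Correlation needs both cheap lies and differences in curvature, and the latter enter through their square. Nearly quadratic losses therefore tolerate a great deal of manipulability. Below the second threshold, agents need not compute an equilibrium at all: any learning rules with sublinear regret bring the consensus to $y^*$ in time-averaged mean square.

\subsection{An exact criterion in the quadratic game}

\begin{theorem}[Coarse correlation]\label{thm:quad}
In the quadratic game with $N\ge2$, order the agents so that $K_1\ge\dots\ge K_N$. Then $x^*$ is the only coarse correlated equilibrium if and only if
\begin{equation}\label{eq:quad}
K_2<1\qquad\text{and}\qquad 2(K_1-1)\sum_{j\ge2}\frac{K_j}{1-K_j}<K_1+1 .
\end{equation}
If $K_2>1$, or if $K_2<1$ and the second inequality is strictly reversed, then for every $R>0$ there is a coarse correlated equilibrium in which $|y-y^*|=R$ with probability one.
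\end{theorem}

\emph{Intuitive interpretation.} In the game of \cite{ef}, what matters is how manipulability is concentrated. Any number of agents with $K_i<1$ is harmless, whatever the total. One agent with $K_i>1$ is tolerated if the others are weak enough. Two such agents already make the distortion over coarse correlated equilibria unbounded.

\subsection{Merging layers}

\begin{corollary}[Merging restores uniqueness]\label{cor:merge}
Let Assumption~\ref{as:curv} hold. Put $c_l=\min_ic_{i,l}$ and $\bar c=\sum_lc_l$, and choose $\alpha_l=c_l/\bar c$. Then
\[
|y^*-\bar\theta|\le\frac{\Lambda}{\Lambda+\bar c}\,\max_i|\theta_i-\bar\theta| .
\]
The correlated equilibrium is unique if $\bar c>\chi/8$, and the coarse correlated equilibrium is unique if $\bar c>\Lambda+\chi/4$.
\end{corollary}

\emph{Intuitive interpretation.} Under this rule the layers' minimal costs add up, so each new layer improves all three guarantees. The platform needs to know neither the opinions nor the graphs, and the layers may have different stationary distributions.

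\section{Discrete ratings}\label{sec:ratings}

Keep the losses and costs of the quadratic game, but let $X_i=\mathcal A^L$, where $\mathcal A\subset\R$ is a finite scale with at least two ratings. Opinions need not belong to $\mathcal A$. Let $D$ be the diameter of $\mathcal A$ and $\gamma$ its largest gap between consecutive ratings. Let $\rho(z)$ be the convex hull of the ratings nearest to $z$. It is a single rating, except at a tie, where it is the whole gap.

\begin{theorem}[Rounded consensus]\label{thm:ratings}
There is exactly one number $y^\circ$ with
\begin{equation}\label{eq:round}
y^\circ\in\sum_{i,l}\omega_{i,l}\,\rho\Big(\theta_i+\frac{\omega_{i,l}}{c_{i,l}}(\theta_i-y^\circ)\Big).
\end{equation}
\begin{enumerate}
\item[(a)] A Nash equilibrium exists, and every Nash equilibrium satisfies $|y-y^\circ|\le\frac\gamma2\max_{i,l}\omega_{i,l}$. The constant $\frac12$ is optimal.
\item[(b)] Every correlated equilibrium satisfies $\E(y-y^\circ)^2\le\frac{\gamma D}{2}\sum_{i,l}\omega_{i,l}^2$.
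\end{enumerate}
\end{theorem}

\emph{Intuitive interpretation.} Equation \eqref{eq:round} has each agent exaggerate as in \cite{ef} and then round. There may be many Nash equilibria, but their consensus values differ by no more than the largest effect of moving one report by one step. Neither bound depends on the costs. Under uniform attention, both $\max_{i,l}\omega_{i,l}$ and $\sum_{i,l}\omega_{i,l}^2$ are at most $1/L$.

\section{Numerical illustration}\label{sec:example}

\begin{example}[Manipulation without disagreement]
Four agents with opinion $0$ report on one layer, with $\pi_i=1/4$ and quadratic costs $c_{i,1}=1/32$. Agents $1$ and $2$ have $\phi_i(y)=5y$ for $y\ge0$ and $\phi_i(y)=y$ for $y<0$. Agents $3$ and $4$ have these slopes exchanged. Truth-telling is the only Nash equilibrium, but the following distribution is a correlated equilibrium.
\begin{center}
\begin{tabular}{ccc}
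\toprule
Reports & Probability & Consensus\\
\midrule
$(-4,-4,4,4)$ & $9/13$ & $0$\\
$(-8,-4,8,8)$ and $(-4,-8,8,8)$ & $1/13$ each & $1$\\
$(-8,-8,8,4)$ and $(-8,-8,4,8)$ & $1/13$ each & $-1$\\
\bottomrule
\end{tabular}
\end{center}
When told to report $-8$, agent $1$ expects a marginal loss of $(5-2)/3=1$, and the first-order condition $\frac14-\frac8{32}=0$ holds. When told to report $-4$, the agent expects $5/10$, and $\frac18-\frac4{32}=0$. The other agents are symmetric.

Here $\chi=8/3$ and $K=8$. Merging $L$ copies of the layer with equal attention gives $K=8/L$. By Theorem~\ref{thm:threshold}, truth-telling is the only correlated equilibrium once $L\ge3$, and the only coarse correlated equilibrium once $L\ge16$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The tilted consensus of \cite{ef} extends to convex payoffs and constrained reports. With three or more agents, it withstands private signals at all cost levels exactly when the losses are aligned. For other losses with bounded curvature, it does so when manipulability is low, which a platform can arrange by merging sufficiently many costly layers.

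Three questions remain. We have not determined the exact correlated-equilibrium threshold for a fixed ratio $\Lambda/\mu>1$. Theorem~\ref{thm:main}(b) uses reports that grow as costs vanish, so it does not say which outcomes are possible on a fixed bounded scale. Finally, our bounds for discrete ratings assume quadratic payoffs.

\appendix

\section{Proofs}\label{app:proofs}

We repeatedly use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
(\omega_i^\top u)^2\le K_i\|u\|_i^2,
\end{equation}
with equality when $u_l$ is proportional to $\omega_{i,l}/c_{i,l}$. Under Assumption~\ref{as:curv} we write $\bar\lambda=(\Lambda+\mu)/2$ and $\delta=(\Lambda-\mu)/2$, so that $\chi=2\delta^2/\bar\lambda$.

\subsection{Proof of Theorem~\ref{thm:nash}}

By strict convexity and superlinear growth, the minimizer $\xi_i(y)$ exists, is unique, and is locally bounded in $y$. Any limit point of $\xi_i(y')$ as $y'\to y$ is a minimizer at $y$, so $\xi_i$ is continuous. Adding the optimality inequalities at $y$ and $y'$ gives
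\[
\big(\phi_i(y)-\phi_i(y')\big)\big(r_i(y)-r_i(y')\big)\le0 .
\]
Since $r_i(y)$ depends on $y$ only through $\phi_i(y)$, the function $r_i$ is nonincreasing. Also $r_i(\theta_i)=0$. Hence $y-\bar\theta-\sum_ir_i(y)$ is continuous and strictly increasing from $-\infty$ to $\infty$, and it has one zero $y^*$.

The convex functions $u\mapsto U_i(u,x_{-i})$ and $u\mapsto h_i(u)+\phi_i(y(x))\omega_i^\top u$ have the same directional derivatives at $x_i$. So $x$ is a Nash equilibrium if and only if $x_i=\xi_i(y(x))$ for all $i$. This forces $y(x)=y^*$, and conversely $x^*$ satisfies it.

Monotonicity of $r_i$ gives $\hat K_i\ge0$. Rearranging $y^*=\bar\theta+\sum_i\hat K_i(\theta_i-y^*)$ gives \eqref{eq:tilt}, because $\sum_i\hat K_i(\theta_i-\bar\theta)=\Cov_\pi(\hat g,\theta)$.

Under Assumption~\ref{as:curv}, put $u=x_i^*-\theta_i\one$. Strong convexity of $h_i$ gives $h_i(x_i^*)\ge\frac12\|u\|_i^2$. Strong convexity of the objective defining $\xi_i(y^*)$, compared at $x_i^*$ and $\theta_i\one$, gives $0\ge h_i(x_i^*)+\phi_i(y^*)r_i(y^*)+\frac12\|u\|_i^2$. By \eqref{eq:cs},
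\[
r_i(y^*)^2/K_i\le\|u\|_i^2\le|\phi_i(y^*)|\,|r_i(y^*)|\le\Lambda|y^*-\theta_i|\,|r_i(y^*)| .
\]
Thus $\hat K_i\le\Lambda K_i$. \qed

\subsection{Two lemmas}

For a profile $x$ with consensus $y$, put
\begin{gather*}
v_i=\omega_i^\top(x_i-x_i^*),\qquad v=\sum_iv_i=y-y^*,\qquad \psi_i=\phi_i(y)-\phi_i(y^*),\\
B_i(x_i)=h_i(x_i)-h_i(x_i^*)+\phi_i(y^*)v_i .
\end{gather*}
The function $B_i$ is convex and continuous. It vanishes at $x_i^*$ and is positive elsewhere on $X_i$. For $t\in(0,1]$, let $x_i^t=(1-t)x_i+tx_i^*$ and
\begin{equation}\label{eq:delta}
\Delta_i^t=\frac{U_i(x)-U_i(x_i^t,x_{-i})}{t}
=\frac{F_i(y)-F_i(y-tv_i)}{t}-\phi_i(y^*)v_i+\frac{B_i(x_i)-B_i(x_i^t)}{t}.
\end{equation}

\begin{lemma}[Moving toward the Nash equilibrium]\label{lem:dev}
\leavevmode
\begin{enumerate}
\item[(a)] In a correlated equilibrium, $\E\big[1_{\{x_i\in A\}}(\psi_iv_i+B_i(x_i))\big]\le0$ for every $i$ and every Borel set $A\subseteq X_i$.
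\item[(b)] Let Assumption~\ref{as:curv} hold, and suppose that $\beta_i=1-t(1+\Lambda K_i)/2$ is positive for all $i$. Put $H_t=\sum_iK_i/\beta_i$ and $Q_t=\sum_i\beta_i\|x_i-x_i^*\|_i^2$. Then every profile satisfies
\[
v^2\le H_tQ_t,\qquad \sum_i\Delta_i^t\ge\Big(1-\frac{\chi H_t}{8}\Big)Q_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convexity of $F_i$ and $B_i$ gives $\Delta_i^t\ge(\phi_i(y-tv_i)-\phi_i(y^*))v_i+B_i(x_i)$. Apply \eqref{eq:ce} to the map that sends $x_i$ to $x_i^t$ on $A$ and fixes it elsewhere. Then let $t\to0$, using bounded convergence.

(b) Write $n_i=\|x_i-x_i^*\|_i^2$. Strong convexity gives $B_i(x_i)\ge n_i/2$ and $B_i(x_i^t)\le(1-t)B_i(x_i)-t(1-t)n_i/2$. The last term of \eqref{eq:delta} is therefore at least $(1-t/2)n_i$. Since $\phi_i$ is $\Lambda$-Lipschitz, the first two terms sum to at least $\psi_iv_i-\Lambda tv_i^2/2$. By \eqref{eq:cs}, $\Delta_i^t\ge\psi_iv_i+\beta_in_i$.

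Now $\psi_i=\lambda_iv$ for some $\lambda_i$ with $|\lambda_i-\bar\lambda|\le\delta$. Hence
\[
\sum_i\psi_iv_i\ge\bar\lambda v^2-\delta|v|\sum_i|v_i|\ge-\frac{\delta^2}{4\bar\lambda}\Big(\sum_i|v_i|\Big)^2=-\frac\chi8\Big(\sum_i|v_i|\Big)^2 .
\]
Finally, $(\sum_i|v_i|)^2\le(\sum_i\sqrt{K_in_i})^2\le H_tQ_t$, which gives both claims.
\end{proof}

\begin{lemma}[Obedient pushes]\label{lem:obey}
Consider a game with unconstrained reports, quadratic costs and manipulabilities $k_i$. Let $(s_1,\dots,s_N)$ be a bounded random vector and $Y=\bar\theta+\sum_is_i$. If $s_i=-k_i\,\E[\phi_i(Y)\mid s_i]$ for all $i$, then the game has a correlated equilibrium with consensus $Y$.
\end{lemma}

\begin{proof}
Let $c'_{i,l}$ be the cost coefficients of the game, and recommend $x_i^{(l)}=\theta_i+\omega_{i,l}s_i/(c'_{i,l}k_i)$. Then $\omega_i^\top x_i=\pi_i\theta_i+s_i$, so $y(x)=Y$. The gradient of $U_i$ in $x_i$ is $(\phi_i(Y)+s_i/k_i)\,\omega_i$, which has conditional mean zero given $s_i$. By convexity,
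\[
U_i(\zeta(x_i),x_{-i})\ge U_i(x)+\nabla_{x_i}U_i(x)^\top\big(\zeta(x_i)-x_i\big).
\]
The last term has mean zero, because $\zeta(x_i)-x_i$ is a bounded function of $s_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} If the losses are aligned, which includes the case $N=1$, then $\psi_i=a_i\psi_1$. Sum Lemma~\ref{lem:dev}(a), with $A=X_i$ and weights $1/a_i$, to get
\[
\E[\psi_1v]+\sum_i\E B_i(x_i)/a_i\le0 .
\]
As $\psi_1v\ge0$, each $B_i(x_i)$ vanishes almost surely, and $x=x^*$.

Let $N=2$, and let $m$ be the maximum of $\max(|v_1|,|v_2|)$ on the support. Suppose that $m>0$, and that it is attained at a support point $x^0$ with $v_i=m$; the case $v_i=-m$ is symmetric. For $0<\varepsilon<m$, let $A$ be the $\varepsilon$-ball around $x_i^0$ in $X_i$. The event $x_i\in A$ has positive probability. On it, almost surely, $m-\varepsilon\le v_i\le m$ and $v\ge-\varepsilon$, so
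\[
\psi_iv_i+B_i(x_i)\ge m\big(\phi_i(y^*-\varepsilon)-\phi_i(y^*)\big)+\inf_AB_i .
\]
The right side tends to $B_i(x_i^0)>0$ as $\varepsilon\to0$, contradicting Lemma~\ref{lem:dev}(a). So $m=0$, and the same lemma gives $B_i(x_i)=0$ almost surely.

\medskip
\emph{Part (b), necessity of \eqref{eq:moment}.} In a correlated equilibrium of $\G_\tau$, shifting $x_i^{(l)}$ by a constant is not profitable. Hence $\omega_{i,l}\E\phi_i(y)+\tau c_{i,l}\E(x_i^{(l)}-\theta_i)=0$. Multiply by $\omega_{i,l}/c_{i,l}$ and sum over $i,l$ to obtain $\E\Phi(y)=-\tau\,\E(y-\bar\theta)$. If $y$ stays in a fixed finite set, the right side tends to zero with $\tau$. Letting $\varepsilon\to0$ in the definition of attainability gives \eqref{eq:moment}.

\medskip
\emph{Part (b), construction.} We use the following special case of \cite[Theorem~3.2]{ww}.
\begin{quote}
If three laws have positive decreasing densities on $[0,1]$, and their means sum to a number in $[1,2]$, then there are random variables with these laws whose sum is almost surely equal to that number.
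\end{quote}
Let $\nu$ be a finitely supported law satisfying \eqref{eq:moment}, and let $\varepsilon\in(0,1)$. Such laws exist because $\Phi$ takes both signs.

\emph{Step 1: the law of the consensus.} Each $\phi_j$ is nondecreasing and nonconstant. So if $\phi_j=a\phi_1+b$, then necessarily $a>0$. As the losses are not aligned, we may relabel the agents so that the functions $1,\phi_1,\phi_2$ are linearly independent. They remain so on some set of three points. Let $S$ consist of these points, the support of $\nu$, one point below all opinions, and one point above all opinions. This set does not depend on $\varepsilon$ or $\tau$. Every $\phi_i$ is nonconstant on $S$, and $\Phi(\min S)<0<\Phi(\max S)$.

Mixing the uniform law on $S$ with a point mass at $\min S$ or $\max S$ gives a law $\nu_0$ with support $S$ that satisfies \eqref{eq:moment}. Let $\nu'=(1-\varepsilon/2)\nu+(\varepsilon/2)\nu_0$. The function $\Phi_\tau(y)=\Phi(y)+\tau(y-\bar\theta)$ has mean $O(\tau)$ under $\nu'$. It is at most $\Phi(\min S)$ at $\min S$ and at least $\Phi(\max S)$ at $\max S$. Mixing $\nu'$ with an endpoint mass of weight $O(\tau)$ therefore gives a law $\nu_\tau$ with support $S$ and $\int\Phi_\tau\,d\nu_\tau=0$. For small $\tau$ it is within $\varepsilon$ of $\nu$. Draw $Y$ from $\nu_\tau$, and put $m_i=-K_i\,\E\phi_i(Y)/\tau$. Then
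\begin{equation}\label{eq:means}
\sum_im_i=\E Y-\bar\theta .
\end{equation}

\emph{Step 2: splitting the fluctuation.} We find $f_1,f_2,f_3:S\to\R$ with
\begin{equation}\label{eq:split}
f_1(y)+f_2(y)+f_3(y)=y-\E Y,\qquad \E f_i(Y)=0,\qquad \E[f_i(Y)\phi_i(Y)]=-1/K_i .
\end{equation}
Take $f_3=-(\phi_3-\E\phi_3(Y))/(K_3\operatorname{Var}\phi_3(Y))$. The Gram matrix of $1,\phi_1,\phi_2$ in $L^2(\nu_\tau)$ is nonsingular, so there is one $f_1$ in their span with
\[
\E f_1=0,\qquad \E[f_1\phi_1]=-\frac1{K_1},\qquad \E[f_1\phi_2]=\E\big[(Y-\E Y-f_3)\phi_2\big]+\frac1{K_2},
\]
where all functions are evaluated at $Y$. Setting $f_2(y)=y-\E Y-f_1(y)-f_3(y)$ gives \eqref{eq:split}. As $\tau\to0$, the variance and the Gram matrix converge to their nondegenerate counterparts under $\nu'$. So the $f_i$ stay bounded.

\emph{Step 3: hiding the shares.} The density $q(u)=\frac32-u$ on $[0,1]$ has mean $\bar u=\frac5{12}$ and variance $\sigma^2=\frac{11}{144}$. Let $\eta=\sigma\sqrt\tau$. For $i\le3$ and $y\in S$, define
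\[
q_{i,y}(u)=q(u)\Big(1+\eta f_i(y)\frac{u-\bar u}{\sigma^2}\Big),\qquad u\in[0,1].
\]
This function integrates to one and has first moment $\bar u+\eta f_i(y)$. It converges to $q$ in $C^1[0,1]$ as $\tau\to0$. Since $q\ge\frac12$ and $q'=-1$, it is a positive decreasing density for small $\tau$. The three means sum to $\frac54+\eta(y-\E Y)$, which then lies in $[1,2]$. Apply the quoted theorem for each $y\in S$. We obtain $Z_1,Z_2,Z_3$ with conditional densities $q_{i,y}$ given $Y=y$, and with
\begin{equation}\label{eq:sum}
\sum_{i\le3}(Z_i-\bar u)=\eta(Y-\E Y).
\end{equation}

\emph{Step 4: obedience.} Put $s_i=m_i+(Z_i-\bar u)/\eta$ for $i\le3$, and $s_i=m_i$ for $i\ge4$. These variables are bounded, and \eqref{eq:means} and \eqref{eq:sum} give $\bar\theta+\sum_is_i=Y$. For $i\le3$, the unconditional density of $Z_i$ is $q$, because $\E f_i(Y)=0$. Bayes' rule and \eqref{eq:split} give
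\[
\E[\phi_i(Y)\mid Z_i]=\E\phi_i(Y)-\frac{\eta(Z_i-\bar u)}{\sigma^2K_i}
=-\frac{\tau m_i}{K_i}-\frac{\eta^2(s_i-m_i)}{\sigma^2K_i}=-\frac{\tau s_i}{K_i}.
\]
For $i\ge4$, the identity $\E[\phi_i(Y)\mid s_i]=-\tau s_i/K_i$ is the definition of $m_i$. The manipulabilities in $\G_\tau$ are $K_i/\tau$, so Lemma~\ref{lem:obey} yields a correlated equilibrium with consensus $Y$. Thus $\nu$ is attainable. The consensus is nonconstant, since its support is $S$.

\medskip
\emph{Part (c).} We may assume $\varepsilon<1$. The function $\Phi$ is continuous and onto, so there is $z'$ with $(1-\varepsilon/2)\Phi(z)+(\varepsilon/2)\Phi(z')=0$. Apply (b), with accuracy $\varepsilon/2$, to the law with these weights on $z$ and $z'$. \qed

\subsection{Proof of Corollary~\ref{cor:shape}}

By Theorem~\ref{thm:main}, the stated uniqueness holds if and only if all translates of $\phi=F'$ are increasing affine functions of $\phi$. Both listed families have this property. Conversely, since $\phi(0)=0$, the property is the classical functional equation
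\[
\phi(y+t)=A(t)\phi(y)+\phi(t),\qquad A(t)>0 .
\]
Exchanging $y$ and $t$ gives $(A(t)-1)\phi(y)=(A(y)-1)\phi(t)$. Taking $y=1$ shows that $A=1+\kappa\phi$ for a constant $\kappa$. If $\kappa=0$, then $\phi$ is continuous and additive, hence linear. Otherwise $A$ is continuous and $A(y+t)=A(y)A(t)$, so $A(t)=e^{bt}$ and $\phi=(A-1)/\kappa$. The sign conditions follow from $\phi(1)>0$.

For $F(z)=|z|^p$, suppose that $\phi(y+t)=a\phi(y)+b$ for all $y$, with $t\ne0$. Dividing by $\phi(y)$ and letting $y\to\infty$ gives $a=1$. But $\phi(y+t)-\phi(y)\sim p(p-1)t\,y^{p-2}$ as $y\to\infty$, so this difference is not constant when $p\ne2$. Hence the losses are not aligned if two opinions differ. Clearly $\Phi$ is unbounded in both directions. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

(a) In Lemma~\ref{lem:dev}(b), $H_t\to K$ as $t\to0$. Fix $t>0$ with all $\beta_i>0$ and $\chi H_t<8$. A correlated equilibrium has $\E\Delta_i^t\le0$ for each $i$. Hence $\E Q_t=0$, and $x=x^*$ almost surely.

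(b) Take $t=1$, so that $\beta_i=(1-\Lambda K_i)/2$ and $H_1=2J$. The deviation to $x_i^*$ is constant, so the same argument applies to coarse correlated equilibria. The lemma also gives, for every profile,
\[
v^2\le\frac{2J}{1-\chi J/4}\sum_i\Delta_i^1 .
\]
Sum over the rounds. The values of $\Delta_i^1$ add up to at most $\Reg_i(T)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $W^{(1)}=\one\one^\top/N$ and $c_{i,1}=1/(NK)$. In terms of $s_i=x_i/N$ and $k=K/N$, the consensus is $\sum_is_i$ and agent $i$'s cost is $s_i^2/(2k)$.

\medskip
(a) For $a\in(\mu/\Lambda,1)$, let $b=(a\Lambda-\mu)/(1+a)\in(0,\Lambda)$. Then
\[
(1-a)b=3\Lambda+\mu-(1+a)\Lambda-\frac{2(\Lambda+\mu)}{1+a}.
\]
This is largest when $1+a$ is the geometric mean of $1+\mu/\Lambda$ and $2$, where it equals
\[
\big(\sqrt{2\Lambda}-\sqrt{\Lambda+\mu}\big)^2=\chi\Big/\big(1+\sqrt{2\Lambda/(\Lambda+\mu)}\big)^2 .
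\]
By hypothesis, we can therefore choose a rational $a$ with $K(1-a)b>2$. Let $e=b-2/(K(1-a))\in(0,\Lambda)$. By continuity, there is $p\in(0,\frac12)$ with
\[
\frac{p(1-a)\Lambda}{p(1-a)+1-2p}=e .
\]

Take two groups of $n$ agents, where $an$ is an integer. In the first group, $\phi_i(y)$ equals $\Lambda y$ for $y\ge0$ and $\mu y$ for $y<0$. In the second, the slopes are exchanged. Let $Y$ equal $-1,0,1$ with probabilities $p,1-2p,p$, and alert agents privately as follows.
\begin{itemize}
\item If $Y=0$, alert nobody.
\item If $Y=1$, alert the whole second group and a uniformly random set of $an$ agents in the first.
\item If $Y=-1$, alert the whole first group and a uniformly random set of $an$ agents in the second.
\end{itemize}
For an agent in the first group, the conditional mean of $\phi_i(Y)$ is $b$ if alerted and $e$ if not. In the second group, these values are $-b$ and $-e$. Let $s_i$ be $-k$ times this conditional mean. When $Y=0$, the $s_i$ sum to zero. When $Y=\pm1$, they sum to
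\[
\pm nk\big(b-ab-(1-a)e\big)=\pm\tfrac K2(1-a)(b-e)=\pm1 .
\]
Thus $\sum_is_i=Y$, and Lemma~\ref{lem:obey} applies.

\medskip
(b) The hypothesis reads $K\delta^2>2\bar\lambda$. So $\Gamma(b)=\bar\lambda-b\delta+b^2/(2K)$ is negative at $b=K\delta$, and $K\delta>2$. Choose a rational $b>1$ with $\Gamma(b)<0$. Put $p=(1-1/b)/2$, and take any $N$ for which $pN$ is an integer. Let $A_1,\dots,A_N$ be the cyclic blocks of $pN$ consecutive agents, so that each agent lies in $pN$ blocks. Put $\lambda_{ij}=\Lambda$ if $i\in A_j$, and $\lambda_{ij}=\mu$ otherwise.

For $R>1$, let $\phi_i$ be continuous and piecewise linear, with $\phi_i(0)=0$, slope $\lambda_{ij}$ on $[R^{j-1},R^j]$ for $j=1,\dots,N$, and slope $\mu$ elsewhere. Then $\phi_i(R^j)/R^j\to\lambda_{ij}$ as $R\to\infty$. In profile $j$, set $s_i=-bR^j/N$ for $i\in A_j$ and $s_i=bR^j/N$ otherwise. Its consensus is $(1-2p)bR^j=R^j$. Let $P$ give profile $j$ a probability proportional to $R^{-2j}$.

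By convexity, $\Delta_i^1\le\phi_i(y)s_i+s_i^2/(2k)$. Multiply the right side by $R^{-2j}$ in profile $j$, and sum over $j$. As $R\to\infty$, the sum tends to
\[
b\big((1-p)\mu-p\Lambda\big)+\frac{b^2}{2K}=\Gamma(b)<0 .
\]
Fix $R$ so large that $\E_P\Delta_i^1<0$ for all $i$.

Now play $P$ with probability $\varepsilon$, and the zero profile otherwise. Let $G_i(u)$ be agent $i$'s expected disutility from always pushing $u$. It is $(1/k)$-strongly convex, and $G_i'(0)=\varepsilon\,\E_P\phi_i(y-s_i)$. Hence $\min G_i\ge G_i(0)-O(\varepsilon^2)$. Following the recommendations gives disutility $G_i(0)+\varepsilon\,\E_P\Delta_i^1$, which is smaller for small $\varepsilon>0$. The mixture is thus a coarse correlated equilibrium, and its consensus is nonconstant. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}

Let $d_i=(1-K_i)/(2K_i)$, $M=\one\one^\top+\operatorname{diag}(d_1,\dots,d_N)$ and $\mathbf v=(v_1,\dots,v_N)^\top$. In the quadratic game $B_i(x_i)=\frac12\|x_i-x_i^*\|_i^2$. By \eqref{eq:delta} and \eqref{eq:cs},
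\begin{equation}\label{eq:M}
\Delta_i^1=vv_i-\tfrac12v_i^2+\tfrac12\|x_i-x_i^*\|_i^2\ge v_i(M\mathbf v)_i .
\end{equation}

\emph{Uniqueness holds exactly when $M$ is positive definite.} A coarse correlated equilibrium has $\E\,\mathbf v^\top M\mathbf v\le0$. If $M$ is positive definite, then $\mathbf v=0$ almost surely, and the equality in \eqref{eq:M} forces $x=x^*$.

Conversely, suppose that $w\ne0$ satisfies $w_i(Mw)_i\le0$ for all $i$. Recommend
\[
x_i^{(l)}=x_i^{(l)*}\pm\frac{\omega_{i,l}}{c_{i,l}K_i}\,w_i,
\]
with one fair sign common to all agents. Then $\E U_i(u,x_{-i})$ differs from $U_i(u,x_{-i}^*)$ by a constant, so the best constant deviation is $x_i^*$. Equality holds throughout \eqref{eq:M}, so this deviation gains $w_i(Mw)_i\le0$. The lottery is thus a coarse correlated equilibrium, with $|y-y^*|=|\one^\top w|$. If $M$ is not positive definite, an eigenvector with a nonpositive eigenvalue provides such a $w$.

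If the eigenvalue is negative, then $w_i(Mw)_i<0$ wherever $w_i\ne0$. A small change in one nonzero coordinate preserves these inequalities and ensures $\one^\top w\ne0$. Rescaling then gives $|\one^\top w|=R$.

\emph{The criterion.} The vector $w=(1,-1,0,\dots,0)^\top$ gives $w^\top Mw=d_1+d_2\le2d_2$. So $M$ is not positive definite if $K_2\ge1$, and it has a negative eigenvalue if $K_2>1$. If $K_2<1$, then $d_j>0$ for $j\ge2$, and the block of $M$ on these agents is positive definite. Its Schur complement is
\[
d_1+\min_{w_2,\dots,w_N}\Big\{\Big(1+\sum_{j\ge2}w_j\Big)^2+\sum_{j\ge2}d_jw_j^2\Big\}=d_1+\frac1{1+\sum_{j\ge2}1/d_j}.
\]
This has the sign of $K_1+1-2(K_1-1)\sum_{j\ge2}K_j/(1-K_j)$, which proves the remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor:merge}}

Since $\sum_i\omega_{i,l}^2\le\alpha_l^2$, we have $K\le\sum_l\alpha_l^2/c_l=1/\bar c$. Theorem~\ref{thm:nash} gives $\hat K\le\Lambda/\bar c$ and $|y^*-\bar\theta|\le\frac{\hat K}{1+\hat K}\max_i|\theta_i-\bar\theta|$, which proves the first claim. If $\bar c>\chi/8$, then $\chi K<8$. If $\bar c>\Lambda+\chi/4$, then $\Lambda K<1$ and $J\le K/(1-\Lambda K)\le1/(\bar c-\Lambda)$, so $\chi J<4$. Apply Theorem~\ref{thm:threshold}. \qed

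\subsection{Proof of Theorem~\ref{thm:ratings}}

As a function of $y^\circ$, the right side of \eqref{eq:round} is a nonincreasing step function with finitely many jumps, each filled by an interval. Its graph meets the diagonal exactly once. Write $z_{i,l}$ for the argument of $\rho$ at this point, and choose $x^\circ_{i,l}\in\rho(z_{i,l})$ with $\sum_{i,l}\omega_{i,l}x^\circ_{i,l}=y^\circ$. Every profile then satisfies
\begin{equation}\label{eq:decomp}
y-y^\circ=\sum_{i,l}\omega_{i,l}\big(x_i^{(l)}-x^\circ_{i,l}\big).
\end{equation}

Fix $i,l$ with $\omega=\omega_{i,l}>0$, and suppose that $x_i^{(l)}>x^\circ_{i,l}$. Then there is a next lower rating $x_i^{(l)}-d$, with $0<d\le\gamma$. We have $x_i^{(l)}-d/2\ge z_{i,l}$, since otherwise every rating nearest to $z_{i,l}$ would be at least $x_i^{(l)}$. Moving to the lower rating reduces $U_i$ by
\[
\omega d(y-\theta_i)-\frac{\omega^2d^2}2+c_{i,l}\,d\Big(x_i^{(l)}-\frac d2-\theta_i\Big)\ge\omega d\Big(y-y^\circ-\frac{\omega\gamma}2\Big).
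\]
Together with the symmetric argument for upward moves, this shows that in a correlated equilibrium, almost surely,
\begin{equation}\label{eq:step}
\operatorname{sign}\big(x_i^{(l)}-x^\circ_{i,l}\big)\,\E[y-y^\circ\mid x_i]\le\omega_{i,l}\gamma/2 .
\end{equation}

(a) The function $\frac12y(x)^2-\sum_i\theta_i\omega_i^\top x_i+\sum_ih_i(x_i)$ is an exact potential, so any of its minimizers is a Nash equilibrium. Consider a Nash equilibrium with $y\ne y^\circ$. Some term of \eqref{eq:decomp} has the sign of $y-y^\circ$, and \eqref{eq:step} for that term gives the bound.

For optimality, take one layer, $N$ odd, $\pi_i=1/N$, $\mathcal A=\{0,1\}$ and $\theta_i=\frac12$. Then $y^\circ=\frac12$, and every profile has $|y-y^\circ|\ge1/(2N)$.

(b) By \eqref{eq:decomp}, \eqref{eq:step} and $|x_i^{(l)}-x^\circ_{i,l}|\le D$,
\[
\E(y-y^\circ)^2=\sum_{i,l}\omega_{i,l}\,\E\Big[\big(x_i^{(l)}-x^\circ_{i,l}\big)\,\E[y-y^\circ\mid x_i]\Big]\le\frac{\gamma D}2\sum_{i,l}\omega_{i,l}^2 . \qquad\qed
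\]

\end{document}
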